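# The Memory Cost of a Long Horizon in Reward-free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning, an agent explores first and is told the reward afterwards. Zhang, Du and Ji (2020) proved that, with stationary transitions and total reward at most $1$, the number of episodes needed depends only logarithmically on the horizon $H$. Their algorithm passes a table of $\widetilde O(S^2A)$ bits from exploration to planning, where $S$ and $A$ are the numbers of states and actions. We determine how far this table can be compressed.

Even if exploration is unlimited and only one reward will ever be posed, planning to accuracy $\epsilon$ requires
$$\Omega\big(SA\min\{S,\ H/\epsilon^2\}\big)$$
bits. Memory therefore grows *linearly* with the horizon until it reaches the size of the whole model. We give an algorithm that matches this bound up to logarithmic factors and a factor $H^{o(1)}$. Over a polynomial range of parameters, our upper and lower bounds agree up to a constant.

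The proofs have three ingredients: 1) an MDP in which the reward selects a rare event and the horizon amplifies it; 2) a data processing inequality that limits what a short summary reveals about that event; 3) a recursive planner that reuses stored transitions across time steps.

## 1 Introduction

Reward-free reinforcement learning (RL), formalized by Jin et al. (2020), separates the collection of data from its use. The agent interacts with an environment, keeps a record, and later plans from that record for a reward it did not know in advance. There are two costs: the number of episodes and the size of the record.

The first cost is well understood. For stationary transitions and totally bounded rewards, the SSTP algorithm of Zhang, Du and Ji (2020) uses $\widetilde O(S^2A/\epsilon^2)$ episodes. This is optimal up to logarithms when all rewards must be served. By this measure, a long horizon is almost free.

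The record kept by SSTP is a table of $S^2A$ transition counts. If only one reward, or polynomially many, will be posed, one could hope to keep much less. For a constant horizon, $\widetilde O(1/\epsilon^2)$ sampled successors of each state-action pair suffice. To evaluate one fixed policy under a uniformly bounded reward, $O(1/\epsilon^2)$ sampled steps suffice at every horizon. Graph sparsifiers also have sizes that do not depend on the mixing time.

These facts suggest that $\widetilde O(SA/\epsilon^2)$ bits might be enough at every horizon. We show that they are not.

### 1.1 Our Contribution

Call an algorithm *$(\epsilon,N)$-correct* if, for every MDP and every $N$ rewards hidden during exploration, it returns $\epsilon$-optimal policies for all $N$ with probability at least $2/3$. Its *summary size* $B$ is the number of bits passed from exploration to planning. Section 3 gives the formal definitions.

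**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $A\ge2$, $N\ge1$, $0<\epsilon\le10^{-3}$, $H\ge7\log_A(SA)$ and $\ln(SAN)\le cS$. Every $(\epsilon,N)$-correct algorithm, however many episodes it uses, satisfies*
$$B\ \ge\ c\,SA\,n_0\ln\frac{2S}{n_0},\qquad\text{where}\quad n_0=\min\left\{S,\ \frac{H\ln(SAN)}{\epsilon^2\log_A(SA)}\right\}.$$
*In particular, $B=\Omega(SA\min\{S,H/\epsilon^2\})$ already for $N=1$. The bound holds even if rewards depend only on the state and lie in $[0,1/H]$.*

Once $H\ge S\epsilon^2$, the table of SSTP can therefore be compressed by at most logarithmic factors, even for a single reward. This is not caused by the length of the output policy.

**Corollary 1.** *Let $N=1$. The bound of Theorem 1, divided by $O(\ln(SA))$, holds if the planner only has to estimate the optimal value within $\epsilon$. It also holds if the planner may return a randomized, history-dependent policy.*

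The next theorem shows that the lower bound is nearly tight.

**Theorem 2.** *For $S,A,H\ge2$, $N\ge1$ and $\epsilon\in(0,1)$, Algorithm 1 is $(\epsilon,N)$-correct for step-dependent, totally bounded rewards. It runs in polynomial time, uses $O(S^2A\epsilon^{-2}\ln^2(SAH/\epsilon))$ episodes, and has*
$$B=O\left(SA\min\left\{S\ln\frac{SAH}{\epsilon},\ \ H\Big(\frac1{\epsilon^2}+2^{12\sqrt{\log_2H}}\Big)\ln\frac{SAHN}{\epsilon}\,\ln S\right\}\right).$$

If $\epsilon\le2^{-6\sqrt{\log_2H}}$ or $H\ge S\epsilon^2$, the two theorems match up to logarithms. Otherwise a further gap of $H^{o(1)}$ remains.

They match up to a constant when $\epsilon\le2^{-6\sqrt{\log_2H}}$, $A\ge S^{0.1}$ and $H\epsilon^{-2}\ln(SAN)\le S^{0.9}$. In that range the optimal summary size is
$$\Theta\left(\frac{SAH\ln(SAN)\ln S}{\epsilon^2}\right),$$
and it is attained by a plain list of sampled transitions.

Theorem 1 also applies to working memory. Theorem 2 bounds only the summary, since our exploration routine keeps the full table while it runs.

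## 2 Related Work

| Result | Rewards served | Summary size |
|---|---|---|
| SSTP (Zhang, Du and Ji, 2020) | all | $\widetilde O(S^2A)$ |
| Theorem 2 | $N$ | $\widetilde O\big(SA\min\{S,\ H(\epsilon^{-2}+H^{o(1)})\ln(2N)\}\big)$ |
| Theorem 1 | $N$ | $\widetilde\Omega\big(SA\min\{S,\ H\epsilon^{-2}\ln(2N)\}\big)$ |

**Table 1.** Bits passed from exploration to planning. The tilde hides logarithms of $S,A,H,1/\epsilon$, but not of $N$.

**Reward-Free RL.** The episode complexity of serving all rewards was studied by Jin et al. (2020), Ménard et al. (2021), and Ridel and Cohen (2026). The lower bound of Jin et al. recovers the transition kernel from the answers to exponentially many rewards. That approach is unavailable with one reward. Zhang, Ma and Singla (2020) and Chen and Zhang (2026) count the episodes needed for finitely many rewards. We know of no earlier lower bound on the summary size that grows with $H$.

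**Dependency on $H$.** Jiang and Agarwal (2018) asked whether a long horizon makes RL polynomially harder once the total reward is normalized. For episodes the answer is no (Wang et al., 2020). For a known stationary reward, Zhou et al. (2026) obtain regret $\widetilde O(\sqrt{SAK}+S^8A^3)$ over $K$ episodes with no dependence on $H$. Chen (2026) shows that the minimax regret exceeds $\sqrt{SAK}$ by a slowly growing factor. For the memory of reward-free RL, our theorems show that the answer is yes.

**Sketching and Information Theory.** The distinction between answering each query and answering all queries is standard for graph sketches (Andoni et al., 2016). Our lower bound reduces from the problem of identifying a noisy item in a compressed database, studied by Westover and O'Sullivan (2008) and Tuncel (2009). It uses a strong data processing inequality in the sense of Ahlswede and Gács (1976). We prove the version we need.

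**Planning from Samples.** For discounted MDPs, Li et al. (2020) obtain optimal sample sizes at all accuracies. The preprint arXiv:2612.20059 treats model-free algorithms for time-homogeneous MDPs. Our planner combines variance reduction (Sidford et al., 2018) with reward shaping (Ng et al., 1999), and applies them recursively over time intervals.

Our exploration routine combines the soft truncation of Zhang, Du and Ji with the $1/n$ bonus of Ménard et al. We include it because we need a model to sample from. We claim no improvement in the number of episodes.

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. For a distribution $p$ and a vector $U$, the mean is $pU$ and the variance is $\mathbb V(p,U)$. Mutual information $\mathsf I$ and divergence $\mathrm{KL}$ are in nats. We set $\mathsf h^2(p,p')=\sum_x(\sqrt{p_x}-\sqrt{p'_x})^2$. We use the standard inequalities $\mathrm{TV}^2\le\mathsf h^2\le\mathrm{KL}\le\chi^2$.

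**Episodic Reinforcement Learning.** An MDP has $S$ states, $A$ actions, horizon $H$, and transition laws $P_{s,a}$ that do not depend on the step. Episodes start at a fixed state $s_1$. A random start can be simulated with one more state and one more step.

A reward is a sequence of functions $r_h(s,a)$, $h\in[H]$. Unless stated otherwise, a policy is a sequence of maps $\pi_h$ from states to actions. We write $V_h^\pi$ and $V_h^*$ for the value functions. A policy is $\epsilon$-optimal if $V_1^\pi(s_1)\ge V_1^*(s_1)-\epsilon$.

**Assumption 1 (Bounded Total Reward).** Rewards are non-negative, and $\sum_hr_h(s_h,a_h)\le1$ almost surely under every policy.

Every reward with values in $[0,1/H]$ satisfies this assumption.

**Reward-Free Reinforcement Learning with a Summary.** An algorithm consists of an explorer and a planner. Both know $S,A,H,\epsilon,N$, and they share unlimited random bits for free. The explorer interacts with the MDP without seeing rewards and then writes a string of $B$ bits. The planner receives this string and a reward, and returns a policy.

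The algorithm is $(\epsilon,N)$-correct if, for every fixed MDP and all fixed $r^1,\dots,r^N$ satisfying Assumption 1, the $N$ returned policies are simultaneously $\epsilon$-optimal with probability at least $2/3$.

An algorithm that fails on each fixed reward with probability at most $\delta\le1/3$ is $(\epsilon,\lfloor1/(3\delta)\rfloor)$-correct. Theorem 1 therefore also covers high-confidence guarantees for one reward.

## 4 Technique Overview

### 4.1 Lower Bound

The hard MDP has $\Theta(SA)$ arms. Pulling an arm produces a random outcome state. The agent can then accept that outcome for the rest of the episode, or go back and pull again. An episode has room for $T\approx H/\log_A(SA)$ pulls.

The reward decides which outcomes are worth accepting. Suppose it marks a fraction $1/T$ of them. A relative change of order $\epsilon$ in the chance of a marked outcome then changes the value by order $\epsilon$. So the planner needs accurate probabilities for a rare event that the explorer could not foresee.

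We mark the outcomes of one hidden arm slightly more often than the others. A near-optimal policy identifies this arm, which takes about $\ln(SA)$ nats of information. However, a stored bit about the hidden arm yields only about $\epsilon^2/T$ nats about the marks. The explorer also has to spread its bits over all the arms. This gives $B\gtrsim SA\,T\ln(SA)/\epsilon^2$.

Giving each arm a small random support adds the factor $\ln(2S/n_0)$, which is the cost of naming its successors.

### 4.2 Upper Bound

We would like to keep about $H/\epsilon^2$ sampled successors of each pair. If they are reused at every step, the computed values depend on the samples. A union bound over all value vectors would then cost a factor $S$. Using fresh samples at every step would cost a factor $H$.

Instead we combine two operations on approximate solvers.

- *Concatenation* joins $k$ time intervals and multiplies the relative error by $O(k)$.
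- *Refinement* solves once, estimates the Bellman residual on fresh samples, and solves again for the correction. The two relative errors multiply.

Together they turn error $\eta$ on intervals of length $\ell$ into error $O(k^2\eta^2)$ on intervals of length $k\ell$. For $\eta$ of order $k^{-2}$, the error is preserved and the number of samples per step roughly doubles. About $\sqrt{\log_2H}$ levels reach the full horizon.

## 5 Construction, Algorithm and Proofs

Sections 5.1–5.3 prove the lower bound. Sections 5.4–5.6 prove the upper bound.

### 5.1 The Hard Instances: Proof of Theorem 1

**Parameters.** Taking $c$ small forces $S$ to be large. Put
$$m=\lfloor S/6\rfloor,\quad M=mA,\quad\Lambda=\ln(MN),\quad D=\lceil\log_Am\rceil+2,\quad T=\Big\lfloor\frac{H-1}D\Big\rfloor,$$
$$g=\left\lfloor\min\Big\{\frac m{12},\ \frac{T\Lambda}{1000\,\epsilon^2}\Big\}\right\rfloor,\qquad q=\lfloor m/g\rfloor\ge12.$$
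We have $\frac12\log_A(SA)\le D\le3\log_A(SA)$. Hence $T\ge2$, $g=\Theta(n_0)$ and $\ln q=\Omega(\ln(2S/n_0))$.

The hypotheses also give $g\ge600\Lambda$. Thus $200\Lambda/g$ lies between $(1000\epsilon)^2/(6T)$ and $1/3$. We may therefore choose
$$p\in\Big[\frac1{6T},\frac13\Big],\qquad\alpha\in[1000\epsilon,1],\qquad\text{with}\quad gp\alpha^2=200\Lambda.\tag{1}$$
Let $\lambda=1/(6pT)\le1$.

**Transitions.** The MDP is indexed by words $X_1,\dots,X_M\in[q]^g$.

- At $s_1$, action $1$ leads to the root of a fixed deterministic tree. Every other action leads to an absorbing *safe* state.
- The tree has $m$ leaves, all at depth $D-2$, and $\lceil m/A^i\rceil$ nodes at height $i$. Actions select children, with repetitions where needed. A leaf together with an action is an *arm*, so there are $M$ arms.
- The elements of $[g]\times[q]$ are states called *cells*. With probability $\lambda$, arm $i$ leads to the cell $(j,X_{ij})$ for a uniform $j\in[g]$. Otherwise it leads to a *blank* state.
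- The blank state leads to the root. At a cell, action $1$ leads to the root, and every other action leads to an absorbing copy of that cell.

The tree has at most $3m$ nodes, so we use at most $5m+3\le S$ states. The remaining states are unreachable.

**Rewards.** A set $Y$ of cells defines a reward $r_Y$. It pays $1/H$ per step at the copies of cells in $Y$. It pays $v/(H-1)$ per step at the safe state, where $v\le(H-1)/H$ is fixed in Section 5.2. All other rewards are zero.

**The distribution.** An *image* of a word $x\in[q]^g$ is a random set of cells, with all cells included independently. Each cell $(j,x_j)$ is included with probability $p(1+\alpha)$, and every other cell with probability $p$.

Draw the words $X_i$ independently and uniformly. Independently, draw $(i^*,k^*)$ uniformly from $[M]\times[N]$. Let $Y^{k^*}$ be an image of $X_{i^*}$. Let every other $Y^k$ be an image of its own fresh uniform word. The $N$ rewards are $r_{Y^1},\dots,r_{Y^N}$.

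Let $Z$ consist of the summary and the shared random bits. Given $X=(X_1,\dots,X_M)$, it is independent of $(i^*,k^*,Y^1,\dots,Y^N)$. Since the shared bits are independent of $X$, we have $\mathsf I(Z;X)\le B\ln2$.

**Lemma 1.** *If the algorithm is $(\epsilon,N)$-correct, then $(i^*,k^*)$ can be recovered from $(Z,Y^1,\dots,Y^N)$ with probability at least $0.45$.*

**Lemma 2.** *Let $Y(X_i)$ be an image of $X_i$, drawn independently of $Z$ given $X$. Then*
$$\frac1M\sum_{i=1}^M\mathsf I(Z;Y(X_i))\le\frac{2400\,\Lambda B}{Mg\log_2q}.$$

We now deduce Theorem 1. Let $\mathbb P_{i,k}$ be the law of $(Z,Y^1,\dots,Y^N)$ given $(i^*,k^*)=(i,k)$. Let $\mathbb P_0$ be its law when all $N$ sets are images of fresh words. Then $\mathrm{KL}(\mathbb P_{i,k}\Vert\mathbb P_0)=\mathsf I(Z;Y(X_i))$. Fano's inequality and the two lemmas give
$$\frac\Lambda4\le0.45\Lambda-\ln2\le\mathsf I(i^*,k^*;Z,Y^1,\dots,Y^N)\le\frac1{MN}\sum_{i,k}\mathrm{KL}(\mathbb P_{i,k}\Vert\mathbb P_0)\le\frac{2400\,\Lambda B}{Mg\log_2q}.$$
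Hence $B\ge Mg\log_2(q)/9600=\Omega(SA\,n_0\ln(2S/n_0))$. ∎

### 5.2 Identifying the Arm: Proof of Lemma 1

A *round* is a passage from the root through an arm and its outcome. It takes $D$ steps. Accepting a cell of $Y$ at the end of round $t\in[T]$ earns $\omega_t=(H-1-tD)/H$, and later rounds earn nothing. Set $\omega_{T+1}=0$. Since $TD<H\le(T+1)D$ and $T\ge2$,
$$\sum_{t=1}^T\omega_t\ge\frac{T(T-1)}{2(T+1)}\ge\frac T6.\tag{2}$$

Round $t$ starts at a fixed step, and the tree is deterministic. A policy therefore specifies an arm $i_t$ for each round, and this arm can be read off without knowing $X$.

Suppose the policy enters the tree, and arm $i_t$ produces a cell of $Y$ with probability $x_t$. Its value is at most
$$G(x_1,\dots,x_T)=\sum_{t=1}^T(\omega_t-\omega_{t+1})\Big(1-\prod_{t'\le t}(1-x_{t'})\Big),$$
with equality if it accepts exactly the cells of $Y$. The function $G$ is non-decreasing in each coordinate. On $[0,1/(2T)]^T$, every product of factors $1-x_{t'}$ is at least $1/2$, so
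$$\partial G/\partial x_t\ge\omega_t/2.\tag{3}$$

Write $F(x)=G(x,\dots,x)$ and set
$$x_-=\frac{1+\alpha/3}{6T},\qquad x_+=\frac{1+2\alpha/3}{6T},\qquad v=\frac{F(x_-)+F(x_+)}2.$$
Then $v\le\omega_1\le(H-1)/H$. By (1)–(3),
$$F(x_+)-F(x_-)\ \ge\ \frac{x_+-x_-}2\sum_t\omega_t\ \ge\ \frac\alpha{216}\ >\ 4\epsilon.\tag{4}$$

Let $C_{ik}=|\{j:(j,X_{ij})\in Y^k\}|$. Arm $i$ produces a cell of $Y^k$ with probability $x_{ik}=C_{ik}/(6Tgp)$. Given $(i^*,k^*)$, each $C_{ik}$ is binomial. Its mean is $gp(1+\alpha)$ if $(i,k)=(i^*,k^*)$, and $gp(1+\alpha/q)$ otherwise.

By the Chernoff bound, it deviates from its mean by more than $gp\alpha/4$ with probability at most $2e^{-gp\alpha^2/96}\le2(MN)^{-2}$. Since $q\ge12$, with probability at least $1-2/(MN)$ we have
$$x_+\le x_{i^*k^*}\le\frac1{2T},\qquad x_{ik}\le x_-\ \text{ for all other }(i,k).\tag{5}$$

Assume (5), and assume that all $N$ returned policies are $\epsilon$-optimal. By (4), the safe state is better than the tree by more than $2\epsilon$ for every $k\ne k^*$. For $k=k^*$, the tree is better by more than $2\epsilon$. So exactly one policy enters the tree, and this identifies $k^*$.

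For that policy, draw $t\in[T]$ with probability proportional to $\omega_t$, and guess the arm $i_t$. By (3)–(5),
$$\epsilon\ \ge\ \frac{x_+-x_-}2\sum_{t:\,i_t\ne i^*}\omega_t\ \ge\ 4\epsilon\Pr_t[i_t\ne i^*].$$
The guess is thus correct with probability at least $3/4$. The overall success probability is at least $\frac34\big(\frac23-\frac2{MN}\big)\ge0.45$. ∎

### 5.3 Information in the Summary: Proof of Lemma 2

We first treat one position of a word. If its letter has law $w$ on $[q]$, let $Q_w$ be the law of the corresponding $q$ membership bits of the image. Let $\bar w$ be the uniform law. We claim that
$$\mathrm{KL}(Q_w\Vert Q_{\bar w})\le\rho\,\mathrm{KL}(w\Vert\bar w),\qquad\rho=\frac{12p\alpha^2}{\ln q}.\tag{6}$$

Let $\nu$ be the law of $q$ independent Bernoulli$(p)$ bits, and let $\psi(y)=(y-p)/(1-p)$. The density of $Q_w$ with respect to $\nu$ is $1+\alpha\sum_xw_x\psi(y_x)$.

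Because $p\le1/3$, we have $\psi\ge-1/2$, so this density is at least $1/2$. Under $\nu$, the variables $\psi(y_x)$ are independent, with mean zero and variance $p/(1-p)\le3p/2$. Hence
$$\mathrm{KL}(Q_w\Vert Q_{\bar w})\le\chi^2(Q_w\Vert Q_{\bar w})\le3p\alpha^2\Vert w-\bar w\Vert_2^2.$$

Next, $\mathrm{KL}(w\Vert\bar w)=\sum_x\phi(w_x)$, where $\phi(z)=z\ln(qz)-z+1/q$. Taylor's formula gives
$$\frac{\phi(z)}{(z-1/q)^2}=\int_0^1\frac{1-t}{(1-t)/q+tz}\,dt.$$
The right side decreases in $z$. For $z\le1$, it is therefore at least $\phi(1)=\ln q-1+1/q\ge\frac14\ln q$. Thus $\Vert w-\bar w\Vert_2^2\le4\,\mathrm{KL}(w\Vert\bar w)/\ln q$, which proves (6).

Now fix $i$, and let $Y_j$ be the membership bits of $Y(X_i)$ at position $j$. The pairs $(X_{ij},Y_j)$ are independent across $j$. Also, $Y_{<j}$ is generated from $X_{i,<j}$ with independent noise. Therefore
$$\mathsf I(Z;Y(X_i))=\sum_j\mathsf I(Y_j;Z,Y_{<j})\le\sum_j\mathsf I(Y_j;Z,X_{i,<j})\le\rho\sum_j\mathsf I(X_{ij};Z,X_{i,<j})=\rho\,\mathsf I(Z;X_i).$$
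The second inequality applies (6) to the conditional law of $X_{ij}$ given $(Z,X_{i,<j})$.

The words are independent, so $\sum_i\mathsf I(Z;X_i)\le\mathsf I(Z;X)\le B\ln2$. Substituting (1) completes the proof. ∎

### 5.4 The Algorithm: Proof of Theorem 2

Let $K=\lceil CS^2A\epsilon^{-2}\ln^2(SAH/\epsilon)\rceil$ for a large constant $C$, and let $\iota_1=S\ln(18S^2AKH)$. Add an absorbing state $s_{\rm end}$ with reward zero. Given visit counts $n_{s,a}$ and empirical laws $\hat P_{s,a}$, define
$$\kappa_{s,a}=\min\{1,4\iota_1/n_{s,a}\},\qquad\hat P^\dagger_{s,a}=(1-\kappa_{s,a})\hat P_{s,a}+\kappa_{s,a}\mathbf 1_{s_{\rm end}}.$$
Here $\kappa_{s,a}=1$ for an unvisited pair, and $\mathbf 1_{s_{\rm end}}$ is the point mass at $s_{\rm end}$.

> **Algorithm 1: Compressed Sampling + Recursive Planning**
>
> 1. In each of $K$ episodes, run a policy that maximizes the probability of $s_{H+1}=s_{\rm end}$ under the current $\hat P^\dagger$. Update the counts after the episode.
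> 2. Write whichever of the following summaries is shorter.
>    - (a) All transition counts.
>    - (b) The set $\mathcal R$ of pairs $(h,s)$ reachable from $s_1$ under the final $\hat P^\dagger$, together with $n$ independent samples from each $\hat P^\dagger_{s,a}$. The number $n$ is given by Lemma 4.
> 3. Given a reward, in case (a) return an optimal policy for $\hat P^\dagger$. In case (b), set the reward to zero outside $\mathcal R$ and run the planner of Lemma 4.

**Lemma 3.** *With probability at least $7/9$, the values of $\pi$ at $s_1$ under $P$ and under the final $\hat P^\dagger$ differ by at most $\epsilon/4$, for every policy $\pi$ and every reward satisfying Assumption 1.*

**Lemma 4.** *Fix a kernel on at most $S+1$ states and $N$ non-negative rewards, each with $V_h^*(s)\le1$ for all $h,s$. There is a polynomial-time planner that uses*
$$n=O\Big(H\big(\epsilon^{-2}+2^{12\sqrt{\log_2H}}\big)\ln(SAHN/\epsilon)\Big)$$
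*independent successors of each pair. With probability at least $8/9$, it returns $\epsilon/2$-optimal policies for all $N$ rewards from the same samples.*

Every transition of $\hat P^\dagger$ either was observed or leads to $s_{\rm end}$. So Assumption 1 carries over from $P$ to $\hat P^\dagger$.

Deleting rewards outside $\mathcal R$ changes no value at $s_1$ under $\hat P^\dagger$. Once a trajectory enters $\mathcal R$, its remainder is the tail of a possible trajectory from $s_1$. After the deletion, all optimal values are therefore at most $1$.

We can now apply Lemma 4 to $\hat P^\dagger$, conditionally on the exploration data. Together with Lemma 3, it shows that the algorithm is $(\epsilon,N)$-correct. Summary (a) takes $O(S^2A\ln(KH))$ bits, and summary (b) takes $O(SH+SAn\ln S)$ bits. This proves Theorem 2. ∎

### 5.5 Sampling Phase: Proof of Lemma 3

For each pair, consider the i.i.d. sequence of its successors. By Lemma 5 in Appendix A and a union bound, with probability at least $8/9$ we have $\mathsf h^2(\hat P_{s,a},P_{s,a})\le\iota_1/n_{s,a}$ for all pairs at all times. Call this event $\mathcal G$.

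Define $P^\dagger$ in the same way as $\hat P^\dagger$, with $P$ in place of $\hat P$. On $\mathcal G$,
$$\mathsf h^2(\hat P^\dagger_{s,a},P^\dagger_{s,a})=(1-\kappa_{s,a})\,\mathsf h^2(\hat P_{s,a},P_{s,a})\le\kappa_{s,a}/4.$$

Let $e_k(\pi)$ and $\hat e_k(\pi)$ be the probabilities of reaching $s_{\rm end}$ under these two kernels, as they stand before episode $k$. Each equals the expected sum of $\kappa$ before absorption. By Lemma 6, the two trajectory laws satisfy
$$\mathsf h^2\le(e_k+\hat e_k)/8.\tag{7}$$
By data processing, $(\sqrt{e_k}-\sqrt{\hat e_k})^2\le\mathsf h^2$. Hence $e_k\le2\hat e_k+(e_k+\hat e_k)/4$, that is, $e_k\le3\hat e_k$. By symmetry, $\hat e_k\le3e_k$.

Let $\Phi_k=\max_\pi e_k(\pi)$, and let $\pi^k$ be the policy run in episode $k$. On $\mathcal G$ we obtain $\Phi_k\le9e_k(\pi^k)$. Moreover,
$$e_k(\pi)=\mathbb E_{\pi,P}\Big[1-\prod_h(1-\kappa^k_{s_h,a_h})\Big]\le\mathbb E_{\pi,P}\min\Big\{1,\sum_h\kappa^k_{s_h,a_h}\Big\}.$$
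The equality shows that $\Phi_k$ is non-increasing in $k$.

We have $\kappa^k_{s,a}\le8\iota_1/(n^k_{s,a}+1)$, and $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$. Along the observed episodes,
$$\sum_{k=1}^K\min\Big\{1,\sum_h\kappa^k_{s_h^k,a_h^k}\Big\}\le8\iota_1\sum_{s,a}\sum_k\log_2\frac{n_{s,a}^{k+1}+1}{n_{s,a}^k+1}\le8\iota_1SA\log_2(KH+1).$$
By Markov's inequality, $\sum_ke_k(\pi^k)$ is at most nine times the right side with probability at least $8/9$. On this event and $\mathcal G$,
$$\Phi_{K+1}\le648\,\iota_1SA\log_2(KH+1)/K\le\epsilon^2/64.$$

For any policy, the trajectory laws under $P$ and the final $P^\dagger$ are within $\Phi_{K+1}$ in total variation. By (7), those under $P^\dagger$ and $\hat P^\dagger$ are within $\sqrt{\Phi_{K+1}/2}$. The sum is at most $\epsilon/4$. Total rewards lie in $[0,1]$ under both $P$ and $\hat P^\dagger$, so the lemma follows. ∎

### 5.6 Planning Phase: Proof of Lemma 4

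In this section $P$ denotes the kernel being sampled. We split the samples into batches of predetermined sizes. Each batch is applied only to vectors computed from earlier batches.

Let $\iota=C'\ln(SAHN/\epsilon)$. Suppose the entries of $U$ lie in an interval of length $R$, and let $\theta\le1\le\ell$. By Lemma 7, a fresh batch of $\lceil11\ell\iota/\theta^2\rceil$ samples gives an estimate $\overline{P_{s,a}U}$ with
$$0\le\overline{P_{s,a}U}-P_{s,a}U\le\theta\Big(\frac{\mathbb V(P_{s,a},U)}R+\frac R\ell\Big),\tag{8}$$
except with probability $4e^{-\iota}$. For now, assume that every such estimate succeeds.

An *instance* consists of consecutive steps $h_0,\dots,h_1-1$, rewards $f_h(s,a)$, a terminal vector at step $h_1$, and a number $u>0$. We require two properties:

- The rewards are either all non-negative or all non-positive.
- The optimal values satisfy $|V_h^*(s)|\le u$ for all $s$ and all $h_0\le h\le h_1$.

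An *$\eta$-solution* is a pair $(U,\pi)$ such that $U_{h_1}$ is the terminal vector and, for all $h,s,a$,
$$U_h(s)\ge f_h(s,a)+P_{s,a}U_{h+1},\qquad V_h^\pi(s)\ge U_h(s)-\eta u.\tag{9}$$
These conditions imply $V^*\le U\le V^*+\eta u$. Let $n(\ell,\eta)$ be the number of samples per pair that we use to find $\eta$-solutions of instances with at most $\ell$ steps. All accuracies below are at most $1$.

**One step.** We have $n(1,\eta)=O(\iota/\eta^2)$.

To see this, apply (8) to the terminal vector with $\ell=1$, $R=2u$ and $\theta=\eta/4$. The error is at most $\eta u$. Let $U_{h_0}(s)$ be the maximum over $a$ of $f_{h_0}(s,a)+\overline{P_{s,a}U_{h_1}}$, and let $\pi$ choose a maximizer.

**Concatenation.** If $2k\eta\le1$, then
$$n(k\ell,2k\eta)\le k\,n(\ell,\eta).\tag{10}$$

Split the interval into at most $k$ pieces of length at most $\ell$, and solve them from last to first. For each piece, use the bound $2u$, and use the current $U$ as its terminal vector.

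After $i$ pieces, (9) holds on their union with error $2i\eta u\le u$. The optimal values of the next piece therefore lie between $V^*$ and $V^*+u$. So the bound $2u$ is valid for that piece, and solving it adds at most $2\eta u$ to the error. This proves (10) by induction.

**Refinement.** If $\eta_1\eta_2\le\eta/4$, then
$$n(\ell,\eta)\le n(\ell,\eta_1)+n(\ell,\eta_2)+O(\ell\iota/\eta^2).\tag{11}$$

First find an $\eta_1$-solution $(U,\pi)$. Its entries lie in $[-u,2u]$. Define the residual
$$\bar f_h(s,a)=f_h(s,a)+P_{s,a}U_{h+1}-U_h(s)\le0.$$
By telescoping, $V^\sigma-U=\mathbb E_\sigma\sum\bar f$ for every policy $\sigma$ and every starting point $(h,s)$.

Apply (8) to all the vectors $U_{h+1}$, using one fresh batch with $R=3u$ and $\theta=\eta/40$. Set
$$f'_h(s,a)=\min\big\{0,\ f_h(s,a)+\overline{P_{s,a}U_{h+1}}-U_h(s)\big\}.$$
Then $\bar f\le f'\le0$. With rewards $f'$ and terminal vector zero, the policy $\pi$ has value at least $-\eta_1u$ everywhere. This is therefore an instance with bound $\eta_1u$. Find an $\eta_2$-solution $(U',\pi')$ of it, and return $(U+U',\pi')$.

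The first condition in (9) holds because $U'_h(s)\ge\bar f_h(s,a)+P_{s,a}U'_{h+1}$.

For the second condition, fix a starting point. Let $\Delta=U+U'-V^{\pi'}\ge0$ at that point, and let $\Sigma=\mathbb E_{\pi'}\sum_h\mathbb V(P_{s_h,a_h},U_{h+1})$. By (8),
$$\Delta=\Big(U'-\mathbb E_{\pi'}\sum f'\Big)+\mathbb E_{\pi'}\sum(f'-\bar f)\le\frac{\eta u}4+\theta\Big(\frac\Sigma R+R\Big).\tag{12}$$

To bound $\Sigma$, put $W=2u-U\in[0,R]$ and $f^-=\max\{-f,0\}$. By (9), $W_h(s)-P_{s,a}W_{h+1}\le f_h^-(s,a)$. Telescoping the second moments gives
$$\Sigma\le R^2+\mathbb E_{\pi'}\sum_h\Big(W_h(s_h)^2-(P_{s_h,a_h}W_{h+1})^2\Big)\le R^2+2R\,\mathbb E_{\pi'}\sum f^-.$$

If $f\ge0$, the last expectation is zero. If $f\le0$, it equals the expected terminal value minus $V^{\pi'}$. This is at most $2u+\Delta$, because $U+U'\ge V^*\ge-u$.

In both cases, (12) gives $\Delta\le\eta u/4+\theta(10u+2\Delta)$. Since $\theta=\eta/40$, we get $\Delta\le\eta u$. This proves (11).

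**Recursion.** Let $d=\lceil\sqrt{\log_2H}\rceil$, $k=2^d$ and $\eta_0=1/(16k^2)$. Then $(2k\eta_0)^2=\eta_0/4$. Combining (10) and (11),
$$n(k^{j+1},\eta_0)\le2k\,n(k^j,\eta_0)+O(k^{j+5}\iota).$$
With the one-step bound, this gives $n(k^j,\eta_0)=O(2^jk^{j+4}\iota)$. The least $j$ with $k^j\ge H$ satisfies $j\le d$ and $k^j\le kH$. Hence
$$n(H,1/8)=O(2^{6d}H\iota).$$

For $\eta\le1/16$, (11) also gives
$$n(H,\eta)\le n(H,1/8)+n(H,2\eta)+O(H\iota/\eta^2).$$
Halving $\eta$ until it is at most $\epsilon/2$, we obtain
$$n(H,\epsilon/2)=O\big(H\iota\,(\epsilon^{-2}+2^{6d}\ln(2/\epsilon))\big)=O\big(H\iota\,(\epsilon^{-2}+2^{12d})\big).$$
Each given reward, with terminal vector zero and $u=1$, is an instance. An $\epsilon/2$-solution of it contains an $\epsilon/2$-optimal policy.

It remains to bound the failure probability. Every batch has at least $\iota$ samples per pair, so there are $\mathrm{poly}(H/\epsilon)$ batches. Each is used for $O(SAH)$ estimates per reward, which also bounds the running time.

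Condition on the earlier batches, and suppose their estimates succeeded. The vectors tested on the next batch are then fixed and have the required range, so Lemma 7 applies. For large $C'$, a union bound over all estimates and all $N$ rewards gives failure probability at most $1/9$. ∎

## Appendix

**Organization.** Appendix A contains the standard estimates used above. Appendix B proves Corollary 1.

## A Technical Lemmas

**Lemma 5.** *Let $\hat p$ be the empirical law of $n$ independent samples from a law $p$ on $S$ points. Then $\mathsf h^2(\hat p,p)\le Sx/n$ with probability at least $1-2Se^{-x}$.*

*Proof.* Fix a point $s$. By the Chernoff bound, the binary divergence $\mathrm{kl}(\hat p_s\Vert p_s)$ exceeds $x/n$ with probability at most $2e^{-x}$. This divergence is at least $(\sqrt{\hat p_s}-\sqrt{p_s})^2$. Take a union bound and sum over $s$. ∎

**Lemma 6.** *Let $\mathbb P$ and $\mathbb P'$ be the trajectory laws of one policy, started at $s_1$, under kernels $P$ and $P'$. Then*
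$$\mathsf h^2(\mathbb P,\mathbb P')\le\tfrac12(\mathbb E+\mathbb E')\sum_{h=1}^H\mathsf h^2(P_{s_h,a_h},P'_{s_h,a_h}).$$

*Proof.* Let $b_h=\sum_\tau\sqrt{\mathbb P(\tau)\mathbb P'(\tau)}$, where $\tau$ ranges over prefixes $(s_1,\dots,s_h)$. Then $b_1=1$ and $\mathsf h^2(\mathbb P,\mathbb P')=2(1-b_{H+1})$. Also,
$$2(b_h-b_{h+1})=\sum_\tau\sqrt{\mathbb P(\tau)\mathbb P'(\tau)}\ \mathsf h^2(P_{s_h,a_h},P'_{s_h,a_h}).$$
Bound each geometric mean by the arithmetic mean, and sum over $h$. ∎

**Lemma 7.** *Take $n\ge11\ell\iota/\theta^2$ i.i.d. variables in an interval of length $R$, with mean $\mu$ and variance $\sigma^2$. Assume $\ell,\iota\ge1$ and $0<\theta\le1$. Let $\hat\mu$ be their sample mean and $\hat\sigma^2$ their unbiased sample variance. Set $\bar\mu=\hat\mu+\hat\sigma\sqrt{2\iota/n}+4R\iota/n$. With probability at least $1-4e^{-\iota}$,*
$$0\le\bar\mu-\mu\le\theta(\sigma^2/R+R/\ell).$$

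*Proof.* By Theorems 3 and 10 of Maurer and Pontil (2009), each of the inequalities
$$|\hat\mu-\mu|\le\sigma\sqrt{\frac{2\iota}n}+\frac{R\iota}{3n},\qquad|\hat\sigma-\sigma|\le R\sqrt{\frac{2\iota}{n-1}}$$
fails with probability at most $2e^{-\iota}$. When both hold, the bound $n-1\ge n/2$ gives
$$0\le\bar\mu-\mu\le3\sigma\sqrt{\frac\iota n}+\frac{8R\iota}n\le\frac{\theta\sigma^2}R+\frac{11R\iota}{\theta n}.$$
The assumption on $n$ finishes the proof. ∎

## B Other Missing Proofs

### B.1 Proof of Corollary 1

Use the instances of Section 5.1 with $N=1$. We compare two cases. In the first, $Y$ is an image of $X_{i^*}$. In the second, it is an image of a fresh word.

The concentration argument for (5) applies in both cases. With probability at least $1-2/M$, entering the tree has optimal value above $v+2\epsilon$ in the first case, and below $v-2\epsilon$ in the second. The safe state always has value $v$.

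On this event, either kind of output distinguishes the cases:

- An $\epsilon$-accurate estimate of the optimal value exceeds $v+\epsilon$ exactly in the first case.
- An $\epsilon$-optimal policy, even a randomized and history-dependent one, enters the tree with probability above $1/2$ exactly in the first case.

The two laws of $(Z,Y)$ are therefore at total variation distance at least $1/3-4/M\ge1/4$. By Pinsker's inequality, convexity of the divergence, and Lemma 2,
$$\frac18\le\frac1M\sum_i\mathsf I(Z;Y(X_i))\le\frac{2400\,\Lambda B}{Mg\log_2q}.$$
Since $\Lambda\le\ln(SA)$, it follows that $B=\Omega\big(SA\,n_0\ln(2S/n_0)/\ln(SA)\big)$. ∎
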